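# An Order Barrier for Temporal Difference-Like Methods That Converge in Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Hutter, Yang-Zhao and Majeed showed that a projected Bellman equation can lose uniqueness when the features lack flat extrema, and proposed state aggregation as a safe choice. Aggregation is only first-order accurate. We determine, up to constant factors, how much better any safe choice can be. Consider $r$ times differentiable value functions on $[0,1]^d$ with $r\ge2$, an effective horizon $H$, and features that include a constant. For $TD(\lambda)$ to reach error $\varepsilon$ in every environment, $\Theta(H^d\varepsilon^{-d/r})$ features are necessary and sufficient. For the best oblique projection the number is $\Theta(H^{d/2}\varepsilon^{-d/r})$. Between these extremes, saving a factor $\kappa$ in features forces the squared norm of the projection up by the same factor. For long horizons, the lower bounds hold even if the value function depends on a single coordinate. The main step shows that safety forces accurate features to be nearly flat around most of the states that the projection uses, and not just at their extrema.

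## 1 Introduction

Temporal difference learning with linear features converges when states are sampled on-policy [TVR97], but can fail otherwise. A classical remedy is to restrict the approximator. Averagers [Gor95], aggregation and representative states [TVR96], and anchor points [ZLKB19] all limit how much the approximator can expand the maximum norm, and so work whatever the dynamics are. Other work gives conditions that involve the dynamics, through stable representations [GB20] or an invertibility criterion [PKBK22].

Hutter, Yang-Zhao and Majeed [HYM19] asked which restrictions are necessary. They study *natural algorithms*, which solve an obliquely projected Bellman equation (see also [Sch10]). They show that a feature combination with non-flat extrema leads to non-uniqueness once the discount is close enough to one. Their positive examples are state aggregation, trapezoidal features tested on their plateaus, and representative states. They close by asking about approximate value functions, and remark that a smaller discount should allow features to deviate from flatness.

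On a grid of width $h$, their examples approximate a smooth function to order $h$ or at best $h^2$. We ask how far this can be improved at a given discount. Let $H$ be the effective horizon, and let $\kappa$ bound the squared $L^2$ norm of the projection, so that $\kappa=1$ is $TD(\lambda)$. Our main result has the following consequence.

**Corollary 5.2 (informal).** *The least number of features with which a natural algorithm recovers every $C^r$ value function on $[0,1]^d$ to error $\varepsilon$, in every environment, is of order*
$$\varepsilon^{-d/r}\max\{H^d/\kappa,\;H^{d/2}\}.$$

So the classical exponent $d/r$ can be attained safely, even by $TD(\lambda)$ itself. However, no amount of smoothness reduces the power of the horizon.

The limit $H=\infty$ has classical counterparts. A positive orthogonal projection that fixes constants is a conditional expectation [Dou65, And66]. Positive operators saturate at second order [Kor60], much as monotone difference schemes have limited order [God59]. Our $H^{d/2}$ bound adapts Korovkin's argument. The same square root appears in Zanette's lower bound for batch reinforcement learning [Zan21], which counts point queries needed to cover spherical caps in feature space.

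The $H^d/\kappa$ bound needs more than positivity, and rests on an inequality for almost idempotent Markov kernels. The closest result is Kitaev's dimension-free structure theorem for almost idempotent quantum channels [Kit24]. Our inequality is in the same spirit, but has a short direct proof that does not use his theorem. To our knowledge, the $H^d/\kappa$ bound and the matching constructions are new.

Sections 2 and 3 fix the setting, and Section 4 gives a motivating example. Section 5 states the results. Sections 6 and 7 explain the analysis. Appendices A and B contain the complete proofs.

## 2 Background and Notation

### 2.1 Environments on a Continuous State Space

The state space is $\mathcal S=[0,1]^d$, and states are sampled from the uniform distribution $\mu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_\infty$ for the essential supremum norm. The same symbols denote operator norms. The oscillation of $f$ is $\operatorname{osc}f=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$.

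An *environment* consists of a bounded reward $R$ and a bounded transition density $T$. Put $(Pf)(s)=\int T(t|s)f(t)\,dt$. For a discount $\gamma\in(0,1)$, the value function solves $V=R+\gamma PV$. Every bounded $V$ occurs with every $T$, by taking $R=V-\gamma PV$.

The distribution $\mu$ stays fixed while $T$ varies. It is called stationary in [HYM19], but the non-uniqueness argument there (Theorem 7.1) ranges over all $T$. We follow that argument, so our setting is off-policy.

### 2.2 The $TD(\lambda)$ Operator and the Horizon

For $\lambda\in[0,1)$ put
$$\beta=\gamma\lambda,\qquad G=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad H=\frac1{1-G},\qquad \tilde P=(1-\beta)\sum_{i\ge0}\beta^iP^{i+1}.$$
Then $\tilde P$ is a Markov operator. The $TD(\lambda)$ operator is affine with linear part $G\tilde P$ and fixed point $V$, so
$$\mathcal T^{(\lambda)}f=V+G\tilde P(f-V).$$
We assume $H\ge3$ throughout.

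### 2.3 Smooth Value Functions

Fix an integer $r\ge2$. Let $\|f\|_{C^r}$ be the largest supremum norm of a partial derivative of $f$ of order at most $r$, and let $B_r$ be the unit ball of this norm. Let $B_r^1\subset B_r$ consist of the functions that depend on only one of the $d$ coordinates.

Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d$ and $r$.

## 3 Safe Projected Equations

**Definition 3.1 (Natural Algorithm).** Let $\Phi=\{\phi_1,\dots,\phi_k\}$ be bounded measurable features, and let $\psi_1,\dots,\psi_k\in L^2(\mu)$ satisfy $\langle\psi_i,\phi_j\rangle=\delta_{ij}$. They define the projection $\Pi f=\sum_i\langle\psi_i,f\rangle\phi_i$. The associated *natural algorithm* solves
$$\hat V=\Pi\mathcal T^{(\lambda)}\hat V.\tag{1}$$

The projection may depend on $\gamma$ and $\lambda$, but not on the environment. The features need not be continuous, local or non-negative. We make one assumption about them.

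**Assumption 1.** The constant function lies in $\operatorname{span}(\Phi)$, so $\Pi1=1$.

We have $\|\Pi\|_\mu\ge1$, with equality exactly for the orthogonal projection, which gives the $TD(\lambda)$ and $GTD(\lambda)$ solution. If the features are orthonormal, $\|\Pi\|_\mu^2$ is the largest eigenvalue of the Gram matrix of the $\psi_i$. It is therefore the worst factor by which the projection inflates the variance of homoscedastic noise, relative to least squares.

**Definition 3.2 (Safety).** The projection $\Pi$ is *safe* if (1) has a unique solution in every environment. Equivalently, no $T$ admits a non-zero $\varphi\in\operatorname{span}(\Phi)$ with $\varphi=G\Pi\tilde P\varphi$.

Safety is the absence of *ambiguity* in the sense of [HYM19, Lemma A.1], for all $T$.

**Definition 3.3 (Optimal Errors).** For $k\ge1$ and $\kappa\ge1$, let
$$\mathcal E(k,\kappa)=\inf_\Pi\ \sup_{T,\;V\in B_r}\|\hat V-V\|_\mu,\qquad \mathcal W(k,\kappa)=\inf_\Pi\ \sup_{V\in B_r}\operatorname{dist}(V,\operatorname{span}\Phi).$$
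The infima run over safe projections of rank at most $k$ with $\|\Pi\|_\mu^2\le\kappa$. Distances to $\operatorname{span}(\Phi)$ are always taken in $\|\cdot\|_\infty$.

## 4 A Counter-Example to Adding Features

Take $d=1$, and let $\Lambda$ average over $m\ge4$ equal cells. This is state aggregation, and it is safe. An obvious way to make it more accurate is to add the feature $s$ and run $TD(\lambda)$.

The span then contains the sawtooth $z$, a multiple of $s-\Lambda s$ scaled to have range $[-1,1]$. The orthogonal projection is $\Pi f=\Lambda f+3\langle z,f\rangle z$. Let $f$ be $1$ on the first cell, $0$ on the second, and $\mathbf 1\{z>0\}$ elsewhere. Then
$$\operatorname{osc}f=1,\qquad \operatorname{osc}\Pi f=1+\tfrac32\left(1-\tfrac2m\right)\ge\tfrac74>\tfrac1G .$$
By Lemma 6.1 below, $\Pi$ is unsafe, however fine the grid is.

Now suppose that we *exchange* the staircase $\Lambda s$ for $s$. That is, we use the affine functions together with the step functions orthogonal to them. There are still $m$ features, and Lemma A.4 shows that the orthogonal projection is within $O(1/m)$ of $\Lambda$. It is therefore safe once $m\ge CH$. Our results show that repeating this exchange on small blocks is optimal.

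## 5 Main Results

**Theorem 5.1 (Order Barrier).** *Let $x=H(\kappa k)^{-1/d}$ and $y=\sqrt H\,k^{-1/d}$. For all $k\ge1$, $\kappa\ge1$ and $H\ge3$,*
$$\mathcal E(k,\kappa)\;\asymp\;H\,\mathcal W(k,\kappa)\;\asymp\;\min\{x,x^r\}+\min\{y^2,y^r\}.$$
*The upper bound also holds for $\|\hat V-V\|_\infty$. It is attained by projections for which $\Pi\mathcal T^{(\lambda)}$ is a $\|\cdot\|_\infty$-contraction in every environment.*

For $TD(\lambda)$ with $k\le H^d$ features, this gives $\mathcal W\asymp k^{-1/d}$. In that range no safe features approximate better than state aggregation, up to a constant. With unrestricted $\kappa$ and $k\le H^{d/2}$, the barrier is the second-order rate $k^{-2/d}$. Solving for $k$ gives the following.

**Corollary 5.2 (Number of Features).** *For $0<\varepsilon\le1$, the least $k$ with $\mathcal E(k,\kappa)\le\varepsilon$ is of order $\varepsilon^{-d/r}\max\{H^d/\kappa,\,H^{d/2}\}$.*

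| Method | Features for error $\varepsilon$ |
|---|---|
| State aggregation | $O(H^d\varepsilon^{-d})$ |
| Trapezoids with narrow plateaus | $O(H^{d/2}\varepsilon^{-d/2})$ |
| $TD(\lambda)$ with the best safe features | $\Theta(H^d\varepsilon^{-d/r})$ |
| The best safe natural algorithm | $\Theta(H^{d/2}\varepsilon^{-d/r})$ |
| $TD(\lambda)$ with piecewise polynomials, on-policy only (from [TVR97]) | $O(H^{d/r}\varepsilon^{-d/r})$ |

Without the safety requirement, $O(\varepsilon^{-1/r})$ features per coordinate approximate $B_r^1$ to accuracy $\varepsilon$. Safe features cannot exploit this structure.

**Theorem 5.3 (Value Functions of One Coordinate).**

1. *If $H\ge H_0(d,r)$, then Theorem 5.1 remains true with $B_r$ replaced by $B_r^1$.*
2. *There is $c>0$ depending only on $r$ such that, for all $d$ and $H$, a safe projection of rank $k$ with $\|\hat V-V\|_\mu\le1$ for all $T$ and all $V\in B_r^1$ satisfies $k\|\Pi\|_\mu^2\ge(cH)^d$.*

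### 5.1 Flatness Away from the Extrema

The lower bounds come from a structural fact. Write
$$a(\Phi)=\sup_{V\in B_r^1}\operatorname{dist}(V,\operatorname{span}\Phi).$$

**Theorem 5.4 (Flatness).** *There are $\eta_0,C>0$ depending only on $r$ with the following property. Let $\Pi$ be safe and $\max\{1/H,a(\Phi)\}\le\eta\le\eta_0$. Then there is a Markov kernel $M$ with $\operatorname{osc}(\Pi f-Mf)\le C\eta\|f\|_\infty$ for all bounded $f$. Moreover, the chain $X_0,X_1,X_2$ with kernel $M$ satisfies, from almost every starting state,*
$$\mathbb E\,|\varphi(X_2)-\varphi(X_1)|^{1/2}\le C\sqrt{\eta\|\varphi\|_\infty}\qquad\text{for all }\varphi\in\operatorname{span}(\Phi).$$

Up to an additive constant and a small error, $\Pi$ evaluates its argument at the random state $X_1$. Every feature combination is then typically constant to within $O(\eta\|\varphi\|_\infty)$ on the region over which $M$ averages at $X_1$.

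The matching constructions modify two of the examples of [HYM19].

**Example 1 (Optimal Features for $TD(\lambda)$).** Divide $\mathcal S$ into blocks of side about $\varepsilon^{1/r}$. Divide each block into about $H$ cells per axis. On each block, use the polynomials of degree less than $r$ and the step functions orthogonal to them.

**Example 2 (Optimal Oblique Projections).** On the same blocks, use trapezoids whose plateaus occupy a fraction $\theta\asymp\kappa^{-1/d}$ of each axis, with about $\max\{\theta H,\sqrt H\}$ plateaus per axis. Keep the test functions on the plateaus, and perturb the features so that polynomials are reproduced.

## 6 Framework of Analysis

We first remove the environment from the problem. Safety bounds the effect of $\Pi$ on oscillations, and the worst-case error is $H$ times the projection error.

**Lemma 6.1 (Oscillation).** *If $\Pi$ is safe, then $G\operatorname{osc}(\Pi f)\le\operatorname{osc}f$ for all bounded $f$.*

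**Lemma 6.2 (Error).** *Let $V$ be bounded.*

1. *If $\Pi$ is safe, then $\sup_T\|\hat V-V\|_\mu\ge\frac H3\|V-\Pi V\|_\infty$.*
2. *If $\|\Pi\|_\infty\le1+\frac1{2H}$, then for every $T$ the map $\Pi\mathcal T^{(\lambda)}$ is a contraction and $\|\hat V-V\|_\infty\le2H\|V-\Pi V\|_\infty$. In particular, $\Pi$ is safe.*

Part 2 is the standard contraction argument, as in [TVR96].

Lemma 6.1 does not bound $\|\Pi\|_\infty$, because oscillation ignores constant offsets. If the features are accurate, the offset can be removed, and what remains is nearly a Markov kernel.

**Lemma 6.3 (Markov Kernel).** *There are $\eta_0,C_0>0$ depending only on $r$, with $C_0\eta_0\le1/10$, such that the following holds. Let $\Pi$ be safe and $\max\{1/H,a(\Phi)\}\le\eta\le\eta_0$. Then there are a Markov kernel $M$ and $\nu\in L^2(\mu)$ such that, with $Nf=\Pi f-\langle\nu,f\rangle$:*

1. *$\|M-N\|_\infty\le C_0\eta$;*
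2. *$\|Mw-w\|_\infty\le C_0\eta$ whenever $\|w\|_\infty\le1$ and $\operatorname{dist}(w,\operatorname{span}\Phi)\le2\eta$;*
3. *$\|M^2-M\|_\infty\le C_0\eta$.*

By Assumption 1, the range of $N$ lies in $\operatorname{span}(\Phi)$.

## 7 Theorem 5.1 Proof Idea

The lower bound reduces to the following count.

**Proposition 7.1.** *There is $\eta_1=\eta_1(d,r)>0$ such that the following holds. Let $\Pi$ be safe of rank at most $k$, let $1/H\le\eta\le\eta_1$ and $0<\ell\le1$, and suppose $a(\Phi)\le\eta\ell^r$. Then*
$$k\ge(C\sqrt\eta\,\ell)^{-d}\qquad\text{and}\qquad k\|\Pi\|_\mu^2\ge(C\eta\ell)^{-d}.$$
*When $\ell=1$, the second inequality holds with $\eta_1$ and $C$ depending only on $r$.*

The hypothesis says that the features represent waves of wavelength about $\ell$ to accuracy $\eta$. So the kernel $M$ nearly fixes these waves. A wave with its crest at $s$ can be nearly fixed only if $M$ moves $s$ by at most about $\sqrt\eta\,\ell$. An operator that is local at this scale has rank at least of order $(\sqrt\eta\,\ell)^{-d}$.

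This uses only the extrema of the waves. Their slopes give more. Along the chain a wave is almost a martingale, so two steps spread it further than one. Yet $M^2\approx M$ says that two steps have almost the same law as one. Lemma A.1 turns this into a bound of order $\eta$ on the second increment. Hence the second step has length about $\eta\ell$.

Because $M$ is close to an operator of rank $k$, the states from which $M$ moves so little fit into $k$ balls of that radius. The projection must therefore reconstruct functions on all of $\mathcal S$ from a set of measure about $k(\eta\ell)^d$. Its squared $L^2$ norm is at least of the order of the reciprocal of this measure.

## 8 Conclusion

The safe features of [HYM19] can be improved to any order of accuracy, but only after a number of features that grows as a power of the horizon. That number is of order $H^d$ for $TD(\lambda)$. An oblique projection can lower it as far as $H^{d/2}$, at a proportional cost in squared norm.

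The results concern exact solutions of (1), with uniform sampling and a constant feature. They do not cover methods whose effective projection depends on the dynamics, such as residual gradient with double sampling, emphatic weighting, or least squares on an overdetermined system. The transition densities used in the lower bound are bounded, but not uniformly. We do not know the optimal rates under a uniform bound or a smoothness condition on $T$.

## Appendix A Supporting Results

In the first two lemmas, norms are pointwise suprema.

**Lemma A.1 (Almost Idempotent Kernels).** *Let $0<\delta\le1$, and let $M$ be a Markov kernel on any measurable space with $\|M^2-M\|_\infty\le\delta$. Suppose $|f|\le1$ and $|Mf-f|\le\delta$. Then, from every starting state,*
$$\mathbb E\,|f(X_2)-f(X_1)|^{1/2}\le281\sqrt\delta .$$

*Proof.* Define a convex function $h$ by $h(0)=h'(0)=0$ and $h''(u)=(\delta+|u|)^{-3/2}$. Then $|h'|\le2/\sqrt\delta$. Put
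$$J(u,z)=h(u+z)-h(u)-h'(u)z\ge0.$$
We claim that for all real $u,z$,
$$\sqrt{|z|}\le\tfrac12\sqrt{\delta+|u|}+23\,J(u,z).\tag{2}$$
This is clear if $|z|\le(\delta+|u|)/4$. Otherwise $\delta+|u|+|z|<5|z|$, and Taylor's formula gives $J(u,z)\ge\frac12z^2(5|z|)^{-3/2}\ge\sqrt{|z|}/23$.

Start the chain at $s$, and take $u=f(X_1)-f(s)$ and $z=f(X_2)-f(X_1)$. The function $g=h(f-f(s))$ is bounded by $4/\sqrt\delta$, so
$$\mathbb E[h(u+z)-h(u)]=(M^2g-Mg)(s)\le4\sqrt\delta .$$
Since $|\mathbb E[z\mid X_1]|\le\delta$, we also have $|\mathbb E[h'(u)z]|\le2\sqrt\delta$. Thus $\mathbb EJ(u,z)\le6\sqrt\delta$.

Let $\Theta(s)=\int M(s,dt)\,|f(t)-f(s)|^{1/2}$, so that $0\le\Theta\le\sqrt2$. The quantity to be bounded is $M\Theta(s)$. Taking expectations in (2) gives $M\Theta\le\frac12\Theta+139\sqrt\delta$ at every state. Applying $M$ to this inequality yields
$$M\Theta\le M^2\Theta+\sqrt2\,\delta\le\tfrac12M\Theta+(139+\sqrt2)\sqrt\delta .$$
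Rearranging proves the lemma. ∎

**Lemma A.2 (Covering).** *Let $M$ be a Markov kernel on a metric space, and let $N$ have rank at most $k$ with $\|M-N\|_\infty\le1/10$. Write $B(s,\rho)$ for a closed ball. Then the set*
$$A_\rho=\{s:M(s,B(s,\rho))\ge2/3\}$$
*is covered by $k$ balls of radius $2\rho$.*

*Proof.* Let $t^1,\dots,t^n\in A_\rho$ be pairwise more than $2\rho$ apart. The balls $B_j=B(t^j,\rho)$ are disjoint. So the matrix with entries $(N\mathbf 1_{B_j})(t^i)$ differs from the identity by at most $\frac13+\frac13+\frac1{10}<1$ in the maximum row sum norm. It is therefore invertible, and $n\le k$. A maximal family of such points gives the cover. ∎

For the upper bound we use two *base projections* $\Lambda$ of rank $m^d$, where $m\ge2$.

* **Aggregation.** Here $\Lambda$ averages over $m^d$ equal cubes, and we set $\theta=1$.
* **Trapezoids.** Fix $0<\theta\le1$. For $0\le i<m$, let $I_i$ be the set of points of $[0,1]$ within $\theta/(4m)$ of $i/(m-1)$. Let $u_i$ be $1$ on $I_i$, $0$ on the other $I_j$, and linear on the gaps. Put $\Lambda_1f=\sum_iu_i\,|I_i|^{-1}\int_{I_i}f$, and let $\Lambda$ apply $\Lambda_1$ in each coordinate.

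Both are positive projections that fix constants, so $\|\Lambda\|_\infty=1$. Put $\zeta=\theta/m+1/m^2$.

**Lemma A.3 (Base Projections).** *In both cases $\|f-\Lambda f\|_\infty\le C\zeta\|f\|_{C^2}$. For trapezoids, $\|\Lambda\|_\mu^2\le(16/\theta)^d$.*

*Proof.* The claim for aggregation follows from the mean value theorem.

On each $I_i$ we have $|f-\Lambda_1f|\le\frac\theta{2m}\|f'\|_\infty$. On a gap, $\Lambda_1f$ is linear, so it is within the same amount of the chord of $f$. The chord is within $\|f''\|_\infty/(2m^2)$ of $f$. Telescoping over the coordinates gives the first claim.

By Jensen's inequality, $(\Lambda_1f)^2\le\sum_iu_i|I_i|^{-1}\int_{I_i}f^2$. Since $\int u_i\le4/m$ and $|I_i|\ge\theta/(4m)$, we get $\|\Lambda_1\|_\mu^2\le16/\theta$. Applying this in each coordinate gives the second claim. ∎

**Lemma A.4 (Exchange).** *Let $\mathcal P$ be the polynomials of degree less than $r$. If $\zeta\le\zeta_0(d,r)$, there is a projection $\Pi_0$ of rank at most $m^d$ that fixes $\mathcal P$ and satisfies $\|\Pi_0-\Lambda\|_\infty\le C\zeta$. For aggregation, $\Pi_0$ is orthogonal. For trapezoids, $\|\Pi_0\|_\mu\le2\|\Lambda\|_\mu$.*

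*Proof.* Let $Q$ be the orthogonal projection onto $\mathcal P$, and let $(p_i)$ be an orthonormal basis of $\mathcal P$. By Lemma A.3, $\|\Lambda p_i-p_i\|_\infty\le C\zeta$.

*Aggregation.* Let $Q'$ be the orthogonal projection onto $\Lambda\mathcal P$, and put
$$\Pi_0=(\Lambda-Q')+Q.$$
A step function $f$ satisfies $\langle f,\Lambda p\rangle=\langle f,p\rangle$. So $\Lambda-Q'$ is the orthogonal projection onto the step functions orthogonal to $\mathcal P$. Hence $\Pi_0$ is an orthogonal projection that fixes $\mathcal P$.

The Gram matrix $\Gamma$ of the $\Lambda p_i$ is $I+O(\zeta)$, and so is invertible for small $\zeta$. Thus $\Pi_0$ has rank $m^d$. The kernels of $Q$ and $Q'$ are
$$\sum_ip_i(s)p_i(t)\qquad\text{and}\qquad\sum_{i,j}(\Gamma^{-1})_{ij}\,\Lambda p_i(s)\,\Lambda p_j(t).$$
They differ uniformly by $O(\zeta)$, which gives the norm bound.

*Trapezoids.* On $\mathcal P$ the map $Q\Lambda$ is $I+O(\zeta)$. So for small $\zeta$ we can define
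$$Z=(I-\Lambda)(Q\Lambda|_{\mathcal P})^{-1}Q,\qquad \Pi_0=(I+Z)\Lambda .$$
Then $\|Zf\|_\infty\le C\zeta\|f\|_\mu$, which gives both norm bounds. Since $\Lambda Z=0$, we have $\Lambda\Pi_0=\Lambda$, and hence $\Pi_0^2=\Pi_0$. Finally, $\Pi_0p=\Lambda p+(I-\Lambda)p=p$ for $p\in\mathcal P$. ∎

## Appendix B Omitted Proofs

Let $\phi=(\phi_1,\dots,\phi_k)$. We discard the null set of states $s$ for which $(s,\phi(s))$ lies outside the support of its law under $\mu$. On the remaining states, the sum of a continuous function and a member of $\operatorname{span}(\Phi)$ lies between its essential infimum and its essential supremum. All estimates for such functions can therefore be read pointwise.

### Lemma 6.1 Proof

Suppose the claim fails. Since $\Pi1=1$, we may take $0\le f\le1$ with $G\operatorname{osc}\Pi f>1$. There are disjoint sets $A_+,A_-$ of positive measure with
$$G\Big(\inf_{A_+}\Pi f-\sup_{A_-}\Pi f\Big)>1.\tag{3}$$
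Shrink these sets, and reset $f$ to $1$ on $A_+$ and to $0$ on $A_-$. The operator $\Pi$ is bounded from $L^2$ to $L^\infty$, so (3) survives if the sets are small enough.

By (3), there is a real number $b$ with
$$G\sup_{A_-}\Pi f\le(1-G)b\le G\inf_{A_+}\Pi f-1 .$$
Put $F=f+b$ and $\varphi=G\Pi F=G\Pi f+Gb$. Then $\varphi\ge b+1$ on $A_+$ and $\varphi\le b$ on $A_-$. In particular $\varphi\ne0$. The function $U=(1-\beta)\varphi+\beta F$ satisfies the same two inequalities.

Since $b\le F\le b+1$, we can choose $T(\cdot|s)$ as a mixture of the uniform densities on $A_+$ and $A_-$ so that $PU=F$. This equation reads $(I-\beta P)F=(1-\beta)P\varphi$, that is, $F=\tilde P\varphi$. Hence $\varphi=G\Pi\tilde P\varphi$, and $\Pi$ is not safe. ∎

### Lemma 6.2 Proof

Put $e=\hat V-V$ and $\xi=\Pi V-V$. Equation (1) becomes
$$e=\xi+G\Pi\tilde Pe .$$

For part 1, let $T(\cdot|s)=q$ for all $s$, where $q$ is a bounded density. Then $\tilde Pe$ is the constant $\langle q,e\rangle$. It follows that $\langle q,e\rangle=H\langle q,\xi\rangle$ and $e=\xi+(H-1)\langle q,\xi\rangle$. Taking the supremum over $q$ gives
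$$\sup_T\|e\|_\mu\ge(H-2)\|\xi\|_\infty\ge\tfrac H3\|\xi\|_\infty .$$

For part 2, we have $\|G\Pi\tilde P\|_\infty\le(1-\frac1H)(1+\frac1{2H})\le1-\frac1{2H}$. Both claims follow. ∎

### Lemma 6.3 Proof

In this proof, constants depend only on $r$. Let $K_s=\sum_i\phi_i(s)\psi_i$, so that $\Pi f(s)=\int K_sf$ and $\int K_s=1$.

**Step 1: differences of rows.** Fix states $s,t$ and put $\sigma=K_s-K_t$. Apply Lemma 6.1 to the indicator of $\{\sigma>0\}$. This gives
$$\int\sigma^+=\int\sigma^-\le1/G\le\min\{1+2\eta,\ 3/2\}.$$

Let $b$ be a smooth function of the first coordinate with $0\le b\le1$, $b(s)=1$ and $b(t)=0$. Choose $\varphi\in\operatorname{span}(\Phi)$ within $\eta\|b\|_{C^r}$ of $b$. Since $\int\sigma\varphi=\varphi(s)-\varphi(t)$ and $\int|\sigma|\le3$, we obtain
$$\int\sigma b\ge1-5\eta\|b\|_{C^r},\qquad \int\sigma^-b=\int\sigma^+b-\int\sigma b\le\eta\,(2+5\|b\|_{C^r}).\tag{4}$$

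**Step 2: two reference states.** Let $L=\{s:s_1\le1/2\}$. Fix a state $t^+$ with first coordinate above $0.9$, and a state $t'$ with first coordinate in $(0.6,0.7)$. We claim that for every $s$,
$$\int_L(K_s-K_{t^+})^-\le C\eta .\tag{5}$$
If $s_1\le0.8$, use (4) with a fixed $b$ that is $1$ on $[0,0.8]$ and $0$ on $[0.9,1]$. If $s_1>0.8$, write
$$K_s-K_{t^+}=(K_s-K_{t'})+(K_{t'}-K_{t^+}).$$
The second term is covered by the first case. For the first term, use (4) with a fixed $b$ that is $1$ on $[0,0.5]\cup[0.8,1]$ and $0$ on $[0.6,0.7]$. This proves (5).

By reflection, a state $t^-$ with first coordinate below $0.1$ satisfies, for every $s$,
$$\int_{L^c}(K_s-K_{t^-})^-\le C\eta .\tag{6}$$

**Step 3: the kernel.** Put $\nu=K_{t^+}\mathbf 1_L+K_{t^-}\mathbf 1_{L^c}$ and $N_s=K_s-\nu$. By (5) and (6), $\int N_s^-\le C\eta$.

Now take $\sigma=K_{t^-}-K_{t^+}$. For every $s$,
$$\int N_s=1-\int\nu=\int_L\sigma=\int\sigma^+-\int_{L^c}\sigma^+-\int_L\sigma^- .$$
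The first term on the right is $1+O(\eta)$ by Step 1. The other two are $O(\eta)$, by (6) with $s=t^+$ and by (5) with $s=t^-$. Hence $\int N_s^+=1+O(\eta)$. For small $\eta_0$, the densities $N_s^+/\int N_s^+$ define a Markov kernel $M$ with $\|M-N\|_\infty\le C\eta$. This is part 1.

**Step 4: invariance.** Let $\varphi\in\operatorname{span}(\Phi)$. Uniformly over states,
$$M\varphi=\varphi-\langle\nu,\varphi\rangle+O(\eta\|\varphi\|_\infty).$$
But $M\varphi$ lies between $\inf\varphi$ and $\sup\varphi$. Evaluating near each extreme shows that $|\langle\nu,\varphi\rangle|\le C\eta\|\varphi\|_\infty$. Therefore
$$\|M\varphi-\varphi\|_\infty\le C\eta\|\varphi\|_\infty.\tag{7}$$
Part 2 follows by approximating $w$ by such a $\varphi$.

For part 3, let $\|f\|_\infty\le1$. Part 1 and (7), applied to $\varphi=Nf$, give
$$M^2f=MNf+O(\eta)=Nf+O(\eta)=Mf+O(\eta).$$
Finally, decrease $\eta_0$ so that $C_0\eta_0\le1/10$. ∎

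### Theorem 5.4 Proof

Take $M$ from Lemma 6.3. The first claim follows from part 1, since $\Pi f-Nf$ is constant. For the second, apply Lemma A.1 to $\varphi/\|\varphi\|_\infty$ with $\delta=C_0\eta$. ∎

### Proposition 7.1 Proof

Let $\eta_1\le\eta_0$, and take $M$ and $N$ from Lemma 6.3. Consider the waves
$$w(t)=\cos(\omega t_j+\alpha),\qquad 0\le\omega\le1/\ell,\quad \alpha\in\mathbb R,\quad1\le j\le d .$$
Since $\ell^rw\in B_r^1$, we have $\operatorname{dist}(w,\operatorname{span}\Phi)\le\eta$. Hence
$$\|Mw-w\|_\infty\le C_0\eta.\tag{8}$$

**The first inequality.** Fix $s$, draw $t$ from $M(s,\cdot)$, and put $u_j=(t_j-s_j)/\ell$. Apply (8) at $s$ to the wave $\cos(\omega(t_j-s_j))$, and average over $\omega\in[0,1/\ell]$. This gives
$$\tfrac17\,\mathbb E\min\{1,u_j^2\}\le\mathbb E\Big[1-\frac{\sin u_j}{u_j}\Big]\le C_0\eta .$$
Let $\tau=\sqrt{21dC_0\eta}$, which is at most $1$ if $\eta_1$ is small. By Markov's inequality and a union bound, $\max_j|u_j|\le\tau$ with probability at least $2/3$.

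This holds for every $s$. By Lemma A.2 in the maximum metric, $k$ cubes of side $4\tau\ell$ cover almost all of $\mathcal S$. So $k(4\tau\ell)^d\ge1$.

**The second inequality.** In this part, constants depend only on $r$. Define the metric
$$D(s,t)=\sum_{j=1}^d\min\{1,|s_j-t_j|/\ell\}^{1/2}.$$
Draw $\omega$ uniformly from $[0,1/\ell]$ and, independently, $\alpha$ uniformly from $[0,2\pi]$. We have
$$|w(s)-w(t)|=2\,\Big|\sin\frac{\omega(s_j-t_j)}2\Big|\,\Big|\sin\Big(\alpha+\frac{\omega(s_j+t_j)}2\Big)\Big| .$$
The average of $|\sin|^{1/2}$ over $[0,v]$ is at least $c\min\{1,v\}^{1/2}$. It follows that
$$\mathbb E_{\omega,\alpha}|w(s)-w(t)|^{1/2}\ge c\min\{1,|s_j-t_j|/\ell\}^{1/2}.$$
By (8) and part 3 of Lemma 6.3, Lemma A.1 applies to each wave with $\delta=C_0\eta$. Averaging over waves and summing over $j$ gives, from every starting state,
$$\mathbb E\,D(X_1,X_2)\le C_1d\sqrt\eta .$$

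Put $\rho=30C_1d\sqrt\eta$, and let $A=A_\rho$ be the set of Lemma A.2 for the metric $D$. Then
$$\tfrac13\,\mathbb P(X_1\notin A)\le\mathbb P\big(D(X_1,X_2)>\rho\big)\le\tfrac1{30}.$$
So
$$M(s,A)\ge9/10\quad\text{for every }s.\tag{9}$$

Next we bound $\mu(A)$. The truncation in $D$ is inactive on balls of radius $2\rho$ if $\ell=1$. It is also inactive if $2\rho<1$, which we ensure for general $\ell$ by decreasing $\eta_1(d,r)$. The set $\{u\in\mathbb R^d:\sum_j|u_j|^{1/2}\le v\}$ has volume $4^dv^{2d}/(2d)!$, which is at most $(ev/d)^{2d}$. Lemma A.2 therefore gives
$$\mu(A)\le k\,\ell^d(2e\rho/d)^{2d}=k(C_2\eta\ell)^d.\tag{10}$$

Finally, let $g(s)=2s_1-1$ and $f=g\mathbf 1_A$. Since $g/2\in B_r^1$, part 2 of Lemma 6.3 applies to $g$. Together with (9), it gives
$$\|Nf-g\|_\infty\le\|Nf-Mf\|_\infty+\|Mf-Mg\|_\infty+\|Mg-g\|_\infty\le\tfrac3{10}.$$
The function $\Pi f-Nf$ is constant, and $\|g+b\|_\mu\ge1/\sqrt3$ for every constant $b$. So $\|\Pi f\|_\mu\ge1/4$, while $\|f\|_\mu^2\le\mu(A)$. With (10), we conclude that
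$$16\,k\,\|\Pi\|_\mu^2\,(C_2\eta\ell)^d\ge1.$$
This is the second inequality with $C=16C_2$. ∎

### Theorem 5.1 Proof

Write $\mathcal F=\min\{x,x^r\}+\min\{y^2,y^r\}$. Part 1 of Lemma 6.2 gives $\mathcal E\ge H\mathcal W/3$. It remains to show that $H\mathcal W\ge c\mathcal F$ and $\mathcal E\le C\mathcal F$.

**Lower bound.** Let $\Pi$ be safe, of rank at most $k$, with $\|\Pi\|_\mu^2\le\kappa$. Put $a=a(\Phi)$. This is positive because $B_r^1$ spans an infinite-dimensional space.

Suppose first that $H\ge1/\eta_1$. There are three cases.

* If $a>\eta_1$, then $Ha\ge\eta_1H\ge\eta_1\max\{x,y^2\}$.
* If $1/H\le a\le\eta_1$, apply Proposition 7.1 with $\eta=a$ and $\ell=1$. It gives $Ha\ge c\max\{x,y^2\}$.
* If $a<1/H$, apply it with $\eta=1/H$ and $\ell=(Ha)^{1/r}$. It gives $\ell\ge c\max\{x,y\}$, so $Ha\ge c\max\{x^r,y^r\}$.

In all three cases,
$$H\,a(\Phi)\ge c\,\mathcal F.\tag{11}$$

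Now suppose that $H<1/\eta_1$. Then $\mathcal F\le Ck^{-r/d}$, and the classical width argument suffices. Choose $k+1$ non-negative bumps $g_i\in B_r$ with disjoint supports, and states $t^i$ with $g_i(t^i)\ge ck^{-r/d}$. There is a non-zero $v\in\mathbb R^{k+1}$ with $\sum_iv_i\varphi(t^i)=0$ for all $\varphi\in\operatorname{span}(\Phi)$. Put $V=\sum_i\operatorname{sign}(v_i)g_i\in B_r$. For every such $\varphi$,
$$\sum_iv_i(V-\varphi)(t^i)\ge ck^{-r/d}\sum_i|v_i|.$$
Hence $\operatorname{dist}(V,\operatorname{span}\Phi)\ge ck^{-r/d}$.

**Upper bound.** If $\kappa<4\cdot16^d$, use aggregation, so that $\theta=1$. Otherwise use trapezoids with $\theta=16(4/\kappa)^{1/d}$. In both cases $\kappa^{-1/d}\le\theta\le64\kappa^{-1/d}$. By Lemmas A.3 and A.4, both $\Lambda$ and $\Pi_0$ have squared $L^2$ norm at most $\kappa$.

Let $m=\lceil C_3\max\{\theta H,\sqrt H\}\rceil$ with $C_3\ge2$, so that $\zeta\le2/(C_3H)$. Fix $C_3$ large enough that Lemma A.4 applies and $\|\Pi_0\|_\infty\le1+\frac1{2H}$. Note that
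$$\max\{x,y\}\le mk^{-1/d}\le C\max\{x,y\}.$$

*Case $m^d\le k$.* Here $x,y\le1$. Divide $\mathcal S$ into $n^d$ blocks of side $\ell=1/n$, where $n=\lfloor k^{1/d}/m\rfloor$. Then $\ell\le2mk^{-1/d}$. Let $\Pi$ act on each block as a rescaled copy of $\Pi_0$. It has rank at most $k$, fixes constants, and has the same operator norms as $\Pi_0$.

Let $V\in B_r$. On each block, Taylor's theorem gives $V=p+g$ with $p\in\mathcal P$ and $\|g\|_{C^2}\le C\ell^r$ in the rescaled coordinates. On that block,
$$|V-\Pi V|=|(g-\Lambda g)-(\Pi_0-\Lambda)g|\le C\zeta\ell^r .$$
By part 2 of Lemma 6.2, $\Pi$ is safe and
$$\|\hat V-V\|_\infty\le CH\zeta\ell^r\le C\max\{x,y\}^r\le C\mathcal F.$$

*Case $m^d>k$.* Here $\max\{x,y^2\}\ge c$, so $x+y^2\le C\mathcal F$. Let $\Pi$ be the base projection with $m'=\lfloor k^{1/d}\rfloor$ in place of $m$, or the average over $\mathcal S$ if $m'=1$. Then $\|\Pi\|_\infty=1$ and $\|\Pi\|_\mu^2\le\kappa$. Lemma A.3 (or the trivial bound if $m'=1$) and Lemma 6.2 give
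$$\|\hat V-V\|_\infty\le CH\big(\theta/m'+1/m'^2\big)\le C(x+y^2)\le C\mathcal F .$$
This completes the proof. ∎

### Corollary 5.2 Proof

Let $\varepsilon\le1$. By Theorem 5.1, $\mathcal E\le\varepsilon$ implies $\max\{x,y\}\le C\varepsilon^{1/r}$, and is implied by $\max\{x,y\}\le c\varepsilon^{1/r}$. The claim follows because $\max\{x,y\}^d=\max\{H^d/\kappa,H^{d/2}\}/k$. ∎

### Theorem 5.3 Proof

For part 1, take $H_0=1/\eta_1$. Inequality (11) involves only $B_r^1$, and part 1 of Lemma 6.2 applies to each $V$ separately. The upper bound is inherited from $B_r$.

For part 2, Lemma 6.2 gives $a(\Phi)\le3/H$. If $3/H\le\eta_0$, apply the last sentence of Proposition 7.1 with $\eta=3/H$; its proof requires only $\eta\le\eta_0$. Otherwise $cH\le1$ for every $c\le\eta_0/3$, and the claim is trivial. ∎

## References

[And66] T. Andô. Contractive projections in $L_p$ spaces. *Pacific Journal of Mathematics*, 17:391–405, 1966.

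[Dou65] R. G. Douglas. Contractive projections on an $L_1$ space. *Pacific Journal of Mathematics*, 15:443–462, 1965.

[GB20] D. Ghosh and M. G. Bellemare. Representations for stable off-policy reinforcement learning. *ICML*, 2020. arXiv:2007.05520.

[God59] S. K. Godunov. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Matematicheskii Sbornik*, 47:271–306, 1959.

[Gor95] G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, pages 261–268, 1995.

[HYM19] M. Hutter, S. Yang-Zhao, and S. J. Majeed. Conditions on features for temporal difference-like methods to converge. 2019. arXiv:1905.11702.

[Kit24] A. Kitaev. Almost-idempotent quantum channels and approximate $C^*$-algebras. 2024. arXiv:2405.02434.

[Kor60] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[PKBK22] J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. 2022. arXiv:2203.04236.

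[Sch10] B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*, 2010. arXiv:1011.4362.

[TVR96] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

[TVR97] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

[Zan21] A. Zanette. Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. *ICML*, 2021. arXiv:2012.08005.

[ZLKB19] A. Zanette, A. Lazaric, M. J. Kochenderfer, and E. Brunskill. Limiting extrapolation in linear approximate value iteration. *NeurIPS*, 2019.
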